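# BANDWIDTH CONDITIONS AND THE BEST $L_1$ RATE FOR KERNEL DENSITY ESTIMATES UNDER ARBITRARY DEPENDENCE

Claude

*Autonomous unpublished manuscript*

> Let $X_1,X_2,\dots$ have a common density $f$ on $R^d$ and an arbitrary joint law. Let $J_n$ be the $L_1$ error of the kernel estimate based on $X_1,\dots,X_n$, with a nonnegative kernel $K$ and a nonrandom bandwidth $h=h_n$. We prove that $J_n\to0$ in probability forces $h\to0$ and, for monotone $h_n$, $nh^d\to\infty$. Monotonicity can be dropped exactly when translates of $K$ cannot add up to a positive constant. For samples that may be redrawn for each $n$, we find all $K$, $f$ and $h_n$ for which consistency is possible. For every sequence, $\limsup n^{2/(d+2)}E(J_n)\ge c_d>0$, where $c_d$ depends on $d$ only. A suitable joint law attains this order when $K$ is smooth and symmetric and $f$ is twice continuously differentiable with compact support.

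*Key words and phrases.* Kernel estimate, $L_1$ convergence, dependent samples, lower bounds, discrepancy, translational tiling.

## 1. Introduction

How much of the price of smoothing is due to the independence of the sample? Let $K$ and $f$ be densities on $R^d$, let $h=h_n$ be positive numbers, and put

$$K_h(x)=h^{-d}K(x/h),\qquad f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad J_n=\int|f_n-f|.$$

For independent $X_i$ with density $f$, Devroye (1983) proved that weak, strong and exponential convergence of $J_n$ to 0 are each equivalent to

$$\lim_n h=0,\qquad \lim_n nh^d=\infty. \tag{1}$$

His proof that $nh^d\to\infty$ is necessary uses the holes that an independent sample leaves by chance. Negatively dependent points, such as those used in simulation, can avoid these holes. We ask whether any form of dependence escapes (1), and how small it can make $J_n$.

An *$f$-sequence* is a sequence $X_1,X_2,\dots$ of random vectors, each with density $f$. Nothing is assumed about the joint law. An *$f$-array* is a family $X_{n1},\dots,X_{nn}$, $n\ge1$, of such vectors, and $f_n$ is then computed from the $n$th row.

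We say that $K$ *tiles at level* $t\ge0$ if

$$\sum_{z\in\Lambda}K(x-z)=t,\quad\text{almost all }x,$$

for some countable $\Lambda\subset R^d$, repetitions allowed. The set $T(K)$ of these levels contains 0 and is closed under addition. We say that $K$ *tiles* if $T(K)\ne\{0\}$.

**THEOREM 1.** *Let $K$ be a density.*

(i) *Suppose that $J_n\to0$ in probability for some $f$ and some $f$-sequence. Then $h\to0$, and $\{n:nh^d\le C\}$ has asymptotic density zero for every $C$. If $h_n$ or $nh_n^d$ is monotone, then* (1) *holds.*

(ii) *Convergence of $J_n$ to 0 in probability implies* (1) *for all $h_n$, all $f$ and all $f$-sequences if and only if $K$ does not tile.*

**THEOREM 2.** *Let $K$ and $f$ be densities. There is an $f$-array with $J_n\to0$ in probability if and only if $h\to0$ and every finite limit point $c$ of $nh^d$ satisfies*

$$c>0,\qquad cf(x)\in T(K)\ \text{ for almost all }x. \tag{2}$$

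*The rows can then be taken exchangeable.*

To discuss rates, write $\|\cdot\|$ for the $L_1$ norm, $\lambda$ for Lebesgue measure and $\mu$ for the measure with density $f$. Define the bias $B(h)=\|K_h*f-f\|$ and the variation $V_n=E\|f_n-K_h*f\|$. Since $E(f_n)=K_h*f$ under any dependence,

$$B(h)\le E(J_n)\le B(h)+V_n,\qquad V_n\le2E(J_n). \tag{3}$$

Call $K$ *smooth* if it is a Schwartz function, or if it has compact support and lies in the Sobolev space $H^s$ for some $s>d/2$.

**THEOREM 3.** *Let $K$ and $f$ be densities.*

(i) *There is $\kappa>0$, depending only on $K$, with the following property. If $\bar h_N\ge\max_{N\le n\le2N}h_n$, $\bar h_N\to0$ and $N\bar h_N^d\to\infty$, then every $f$-sequence satisfies*

$$\liminf_N\ N\bar h_N^d\cdot\frac1N\sum_{n=N}^{2N}V_n\ \ge\ \kappa\,\lambda\{f>0\}.$$

(ii) *Let $K$ be smooth, $h_n$ nonincreasing and $nh_n^d$ nondecreasing. Then some $f$-sequence satisfies*

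$$V_n\le\frac{C}{nh^d}\int\min\{1,\ n\mu(x+[-h,h]^d)\}\,dx,\quad\text{all }n,$$

*where $C$ depends only on $K$. In particular, if $h\to0$ and $f=0$ off a compact set $S$, then $\limsup nh^dV_n\le C\lambda(S)$.*

(iii) *There is $c_d>0$, depending only on $d$, such that for all $h_n$ and all $f$-sequences,*

$$\limsup_n\ n^{2/(d+2)}E(J_n)\ge c_d .$$

*The left side is infinite if $\lambda\{f>0\}=\infty$. It is finite for some $h_n$ and some $f$-sequence if $K$ is smooth and symmetric and $f$ is twice continuously differentiable with compact support.*

Thus, for smooth kernels and compactly supported densities, the most favorable dependence replaces the usual variation term $(nh^d)^{-1/2}$ by its square. For independent samples on the line, the counterpart of (iii) is the $n^{-2/5}$ lower bound of Devroye and Penrod (1984).

Work on dependent samples has concentrated on sufficient conditions (for example Dedecker and Merlevède, 2017; Hang et al., 2018) and on processes that defeat an estimate (Adams and Nobel, 1998). Ben Abdellah et al. (2021) give upper bounds for stratified and quasi-Monte Carlo samples. We know of no earlier necessary condition on $nh^d$, or lower bound on the rate, that covers all joint laws.

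Two ideas come from numerical integration. Comparing two nearby sample sizes is an argument of Sobol', developed by Owen (2016) for worst-case quadrature errors. Repeated halving by vector balancing has been used to compress a sample for a fixed kernel (Phillips and Tai, 2020; Dwivedi and Mackey, 2024). Here one sequence must serve every $n$ while the kernel shrinks.

## 2. Proofs of Theorems 1 and 2

Lemma 1 brings different bandwidths to a common scale. Lemma 2 shows that a short stretch of a sequence always disturbs the estimate at that scale. Together they give Theorem 1(i). Lemma 3 turns tilings into samples. Theorem 1(ii) is deduced from Theorem 2.

Since $J_n\le2$, convergence in probability is the same as $E(J_n)\to0$. By (3) it implies $V_n\to0$ and $B(h)\to0$. The latter forces $h\to0$ (Devroye, 1983, Lemma 5). These observations apply to arrays too.

Let $S_{xr}$ be the closed ball with center $x$ and radius $r$, let $\omega=\lambda(S_{01})$, and let $\hat K(\xi)=\int e^{-2\pi i\xi\cdot x}K(x)\,dx$. Fix a Schwartz density $\psi$ such that $\hat\psi$ has compact support and $a=\min_{S_{01}}\psi>0$. Fix also a Schwartz function $W$ with $\hat W=1$ on the support of $\hat\psi$. Both depend only on $d$.

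**LEMMA 1.** *(Change of scale). There is $R=R(K)$ such that $\|\psi_H*\nu\|\le2\|K_h*\nu\|$ for all finite signed measures $\nu$ and all $H\ge Rh$. If $\int|z|^2K(z)\,dz\le d$, then $R$ can be chosen to depend only on $d$.*

**PROOF OF LEMMA 1.** We use Wiener's local inversion argument. For $H\ge Rh$,

$$\|W_H-W_H*K_h\|\le\int K(z)\min\{2\|W\|,\ |z|\,\|\nabla W\|/R\}\,dz.$$

This is at most $1/2$ for large $R$. Under the moment condition, $R=2\sqrt d\,\|\nabla W\|$ suffices. The function $u=\psi_H*\nu$ satisfies $W_H*u=u$, so

$$u=(W_H-W_H*K_h)*u+\psi_H*K_h*\nu .$$

Hence $\|u\|\le\|u\|/2+\|K_h*\nu\|$. □

For an $f$-sequence and $H>0$, put

$$g=\psi_H*f,\qquad p(x)=H^{-d}\mu(S_{xH}),\qquad u_n(x)=\sum_{i=1}^n\psi_H(x-X_i)-ng(x).$$

As $H\to0$, we have $g\to f$ and $p\to\omega f$ almost everywhere. Lemma 1 gives

$$E\|u_n\|\le2nV_n\quad\text{when }H\ge Rh_n. \tag{4}$$

**LEMMA 2.** *(Short stretches). If $kH^dg(x)\le a/2$, then for all $n\ge0$,*

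$$E|u_{n+k}(x)-u_n(x)|\ge akp(x)/2. \tag{5}$$

*Moreover, there are $\delta,H_0>0$, depending only on $f$, such that*

$$E\|u_{n+k}-u_n\|\ge a\omega k/4\quad\text{when }H\le H_0,\ k\le\delta H^{-d}. \tag{6}$$

**PROOF OF LEMMA 2.** Let $M$ count the points among $X_{n+1},\dots,X_{n+k}$ that fall in $S_{xH}$. Since $\psi\ge0$,

$$u_{n+k}(x)-u_n(x)\ge H^{-d}(aM-a/2).$$

Because $M$ is an integer, $|u_{n+k}(x)-u_n(x)|\ge aH^{-d}M/2$. Taking expectations gives (5).

Choose $\delta$ so that $\mu\{f<a/(2\delta)\}>1/2$. By Fatou's lemma, the integral of $p$ over $\{g\le a/(2\delta)\}$ exceeds $\omega/2$ for all small $H$. Integrating (5) over this set gives (6). □

**PROOF OF THEOREM 1(i).** Let $G_C=\{n:nh_n^d\le C\}$ and $H=R(C/N)^{1/d}$, with $N$ large. Suppose that $n<m$ lie in $G_C\cap[N,2N]$ and that $m-n\le\delta N/(CR^d)$. By (4) and (6),

$$a\omega(m-n)/4\le2nV_n+2mV_m\le8N\sup_{j\ge N}V_j=o(N).$$

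Now $[N,2N]$ is covered by a bounded number of intervals of length $\delta N/(CR^d)$, and each contains $o(N)$ elements of $G_C\cap[N,2N]$. Thus $G_C$ has density zero.

If $h_n$ is monotone, it is nonincreasing, and $n\in G_C$ puts every integer of $[n,2n]$ in $G_{2C}$. So $G_C$ is finite. If $nh_n^d$ is monotone, it tends to infinity because it is unbounded. □

**LEMMA 3.** *(Truncation of a tiling). Let $K$ tile at level $t$ with $\Lambda$. Then the number of points of $\Lambda$ in a unit ball is uniformly bounded. For each bounded rectangle $A$,*

$$\sum_{z\in\Lambda,\ hz\in A}K(x/h-z)\to tI_A(x)\quad\text{in }L_1\text{ as }h\to0.$$

*In particular, $h^d\#\{z\in\Lambda:hz\in A\}\to t\lambda(A)$.*

**PROOF OF LEMMA 3.** Let $S_{0\rho}$ carry half the mass of $K$. Integrating the tiling identity over $S_{x,1+\rho}$ gives $\#(\Lambda\cap S_{x1})\le2t\omega(1+\rho)^d$.

On $A$, the difference between $t$ and the displayed sum is the sum of the omitted terms. Hence the $L_1$ distance equals

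$$\int K(y)\,h^d\,\#\{z\in\Lambda:\text{exactly one of }hz,\ hz+hy\text{ lies in }A\}\,dy.$$

By the first assertion, the factor multiplying $K(y)$ is bounded uniformly in $y$ and $h\le1$, and tends to 0 for each $y$. Dominated convergence applies. □

**PROOF OF THEOREM 2.** *Necessity.* We already know that $h\to0$. Work along a subsequence on which $nh^d\to c<\infty$. If $c=0$, apply (4) and (6) to a whole row, with $H=Rh$. This gives $V_n\ge a\omega/8$ for large $n$, a contradiction.

Let $c>0$, and choose realizations of the rows with $J_n\to0$. Let $\nu_{nx}$ be the counting measure of the points $(X_{ni}-x)/h$. Then $K*\nu_{nx}(y)=nh^df_n(x+hy)$. By continuity of translation in $L_1$,

$$\int\!\!\int_{|y|\le r}|K*\nu_{nx}(y)-cf(x)|\,dy\,dx\to0,\quad\text{all }r.$$

Along a further subsequence, $K*\nu_{nx}\to cf(x)$ locally in $L_1$ for almost all $x$.

To control the tail of $K$, choose $w\ge1$ with $w(z)\to\infty$ as $|z|\to\infty$ and $\int wK<\infty$. Put

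$$G_n(x)=\int e^{-|y|}\,\{(wK)*\nu_{nx}\}(y)\,dy .$$

Then $\int G_n$ is a constant multiple of $nh^d$, so $\liminf G_n(x)<\infty$ for almost all $x$. Fix an $x$ with both properties, and a subsequence on which $G_n(x)$ is bounded.

The measures $\nu_{nx}$ are bounded on each ball, by the argument that opens the proof of Lemma 3. So a subsequence converges vaguely to a locally finite counting measure $\nu$. With $K^L=KI_{S_{0L}}$, we have $K^L*\nu_{nx}\to K^L*\nu$ locally in $L_1$, while

$$\int_{S_{0r}}(K-K^L)*\nu_{nx}\le e^rG_n(x)\Big/\inf_{|z|>L}w(z).$$

Letting $n\to\infty$ and then $L\to\infty$ gives $K*\nu=cf(x)$ almost everywhere. This is (2).

*Sufficiency.* Let $\eta_n$ be the infimum of $J_n$ over nonrandom points $x_1,\dots,x_n$. We first show that $\eta_n\to0$. It is enough to treat subsequences on which $nh^d\to c\in(0,\infty]$. For $c=\infty$, realizations of an independent sample will do, by Devroye's theorem.

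Let $c<\infty$ and $\varepsilon>0$. By (2), $f$ is an $L_1$ limit of simple functions with values in $T(K)/c$. Approximating their level sets, we find finitely many disjoint bounded rectangles $A_j$ and levels $t_j\in T(K)$ such that

$$\Big\|f-\sum_j(t_j/c)I_{A_j}\Big\|<\varepsilon.$$

Lemma 3, applied to each $A_j$, gives $m$ points with

$$\Big\|\frac1n\sum_{i=1}^mK_h(\cdot-x_i)-f\Big\|\le\varepsilon+o(1).$$

Integration shows that $|m/n-1|\le\varepsilon+o(1)$. Adding or deleting $|m-n|$ points gives $\eta_n\le2\varepsilon+o(1)$.

It remains to obtain the right marginals. Choose $x_1,\dots,x_n$ whose estimate $q$ satisfies $\|q-f\|\to0$. Let $Z$ have density $K$, let $\pi$ be an independent uniform permutation, and put $Y_i=x_{\pi(i)}+hZ$. Each $Y_i$ has density $q$, and the estimate based on the $Y_i$ is $q(\cdot-hZ)$.

Given the $Y_i$, replace each one independently, with probability $(1-f/q)_+(Y_i)$, by a fresh point with density proportional to $(f-q)_+$. The resulting row is exchangeable and has marginal density $f$. The expected fraction replaced is $\|q-f\|/2$. Therefore

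$$E(J_n)\le2\|q-f\|+E\|f(\cdot-hZ)-f\|\to0.\qquad\square$$

**PROOF OF THEOREM 1(ii).** If $K$ does not tile, (2) is impossible. Apply Theorem 2 to $X_{ni}=X_i$.

Suppose that $K$ tiles at a level $t>0$, and let $f$ be uniform on the unit cube. Theorem 2 gives an $f$-array with exchangeable rows that is consistent for $h_n'=(t/n)^{1/d}$. Take the rows independent. Put $n_0=0$ and $n_k=k!$ for $k\ge1$, and let $X_i=X_{n_ki}$ for $n_{k-1}<i\le n_k$. At $n=n_k$, the errors of the sequence and of the array differ by at most $2/k$.

Let $\phi$ be bounded and Lipschitz. Since the array is consistent and $h'_n\to0$, the row averages of $\phi$ tend to $\int\phi f$ in mean square. By exchangeability, the covariance of $\phi$ at two distinct points of a row tends to 0. Independence of the rows now gives $n^{-1}\sum_{i\le n}\phi(X_i)\to\int\phi f$ in mean square.

It follows that $V_n\to0$ for each fixed bandwidth. For compactly supported Lipschitz kernels this is dominated convergence, and other kernels are $L_1$ limits of these. Hence $E(J_n)\to0$ for some $h_n''$ that tends to 0 slowly enough. Use $h'_n$ at the $n_k$ and $h_n''$ elsewhere. Then $E(J_n)\to0$, although $\liminf nh^d\le t$. □

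## 3. Proof of Theorem 3

The lower bound uses (5) with a lag adapted to $f(x)$. The upper bound rests on Lemma 5, which constructs a sequence whose smoothed local counts have bounded variance.

**PROOF OF THEOREM 3(i).** Take $H=R\bar h_N$. Fix $x$ with $0<f(x)<\infty$ at which $g\to f$ and $p\to\omega f$, and put $k=\lfloor a/(2H^dg(x))\rfloor$. Then $k\sim a/(2H^df(x))$ and $k=o(N)$. Summing (5) over $N\le n\le2N-k$ gives

$$2\sum_{n=N}^{2N}E|u_n(x)|\ \ge\ (N-k+1)\frac{akp(x)}2\ \sim\ \frac{Na^2\omega}{4H^d}.$$

The value $f(x)$ has cancelled. Integrate over $\{f>0\}$ and use Fatou's lemma. By (4), $E\|u_n\|\le4NV_n$ for $N\le n\le2N$, and the assertion follows with $\kappa=a^2\omega/(32R^d)$. □

We need the following theorem of Kulkarni, Reis and Rothvoss (2024). For any vectors $v_1,\dots,v_N$ in a Euclidean unit ball, there are random signs $\epsilon_i$ such that every partial sum $\sum_{i\le n}\epsilon_iv_i$ is 10-subgaussian. We use only the consequence

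$$E\Big\langle w,\sum_{i\le n}\epsilon_iv_i\Big\rangle^2\le C_0^2|w|^2,\quad\text{all }w,\ n\le N, \tag{7}$$

where $C_0$ is absolute. After multiplication by one independent fair sign, each $\epsilon_i$ is symmetric. The passage from signs to permutations below adapts a device of Chobanyan (1994).

**LEMMA 4.** *(A balanced random order). Let $N$ be even, and let $v_1,\dots,v_N$ lie in the unit ball of a real Hilbert space and have average $\bar v$. There is a random permutation $\pi$ such that each $\pi(i)$ is uniform on $\{1,\dots,N\}$ and*

$$E\Big\langle w,\sum_{i\le n}(v_{\pi(i)}-\bar v)\Big\rangle^2\le(2C_0+1)^2|w|^2,\quad\text{all }w,\ n\le N.$$

**PROOF OF LEMMA 4.** Write $D_n(\pi)$ for the centered sum. Let $\sigma(\pi)$ be the supremum of $(E\langle w,D_n(\pi)\rangle^2)^{1/2}$ over $n$ and unit vectors $w$. Start with a uniform $\pi$, for which $\sigma(\pi)\le2N$.

Given $\pi$, apply (7) to the vectors $(v_{\pi(2i-1)}-v_{\pi(2i)})/2$, $i\le N/2$, and call the signed partial sums $Z_n$. Let $\pi'(i)$ be $\pi(2i-1)$ if $\epsilon_i=1$ and $\pi(2i)$ otherwise. Let $\pi'(N+1-i)$ be the other member of the pair. The signs are conditionally symmetric, so each $\pi'(i)$ is again uniform. For $0\le n\le N/2$,

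$$D_n(\pi')=Z_n+\tfrac12D_{2n}(\pi),\qquad D_{N-n}(\pi')=Z_n-\tfrac12D_{2n}(\pi).$$

Thus $\sigma(\pi')\le C_0+\sigma(\pi)/2$. Finitely many repetitions bring $\sigma$ below $2C_0+1$. □

Fix $s>d/2$. For real $\phi\in H^s$, taken continuous, define

$$|\phi|_h^2=\|\phi(h\,\cdot)\|_{H^s}^2=h^{-d}\int|\hat\phi(\xi)|^2(1+h^2|\xi|^2)^s\,d\xi .$$

The second expression shows that

$$|\phi|_{h'}\le(h/h')^{d/2}|\phi|_h,\qquad h'\le h. \tag{8}$$

By the Sobolev inequality, $\phi\mapsto\phi(x)$ is a bounded functional for $|\cdot|_h$. Its norm depends only on $d$ and $s$, and the functional depends continuously on $x$.

**LEMMA 5.** *(Bounded variances). Let $h_n$ be nonincreasing and $nh_n^d$ nondecreasing. For each density $f$ there is an $f$-sequence such that*

$$\operatorname{Var}\sum_{i=1}^n\phi(X_i)\le C_1^2|\phi|_{h_n}^2,\quad\text{all }n\text{ and all }\phi\in H^s,$$

*where $C_1$ depends only on $d$ and $s$.*

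**PROOF OF LEMMA 5.** Fix $L$ and start from an independent $f$-sequence. For $m=L,L-1,\dots,1$ in turn, reorder the first $2^m$ terms. To do so, apply Lemma 4 to their normalized evaluation functionals for the norm $|\cdot|_{h_{2^m}}$.

The permutation laws can be chosen measurably. Indeed, a law that serves one tuple of points serves all nearby tuples if the constant is increased by 1, so we may take it constant on each piece of a countable Borel partition. Given the points, each $\pi(i)$ is uniform. Hence every term keeps the density $f$.

For the final sequence, put $e_n=n^{-1}\sum_{i\le n}\phi(X_i)-\int\phi f$, and write $\|\cdot\|_2$ for the root mean square. If $2^{m-1}\le n\le2^m$, the collection of the first $n$ terms does not change after step $m$. Lemma 4 therefore gives

$$\|e_n-e_{2^m}\|_2\le C2^{-m}|\phi|_{h_{2^m}},$$

with $C$ depending only on $d$ and $s$. Also $\|e_{2^L}\|_2\le2^{-L/2}\sup|\phi|$, because the first $2^L$ terms are a rearranged independent sample. For $l\ge m$, the monotonicity assumptions and (8) give $|\phi|_{h_{2^l}}\le(2^l/n)^{1/2}|\phi|_{h_n}$. Telescoping,

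$$\begin{aligned}\|e_n\|_2&\le C|\phi|_{h_n}\sum_{l\ge m}2^{-l}(2^l/n)^{1/2}+2^{-L/2}\sup|\phi|\\&\le4C|\phi|_{h_n}/n+2^{-L/2}\sup|\phi|.\end{aligned}$$

Now let $L\to\infty$. The laws of these sequences are tight, since their marginals are fixed. Any weak limit point is the law of an $f$-sequence. It satisfies the asserted bound because $e_n^2$ is a bounded continuous function of the first $n$ terms. □

**PROOF OF THEOREM 3(ii).** Use the sequence of Lemma 5. By a smooth partition of unity, write $K=\sum_{k\in Z^d}K^{(k)}$, where $K^{(k)}$ vanishes off $k+[-1,1]^d$ and the numbers $a_k=\|K^{(k)}\|_{H^s}$ are summable.

For $\phi(y)=K^{(k)}((x-y)/h)$ we have $|\phi|_h=a_k$ and $\sup|\phi|\le Ca_k$. Lemma 5 and the trivial bound $2n\int|\phi|f$ together give

$$E\Big|\sum_{i\le n}\phi(X_i)-n\int\phi f\Big|\le C'a_k\min\{1,\ n\mu(x-hk+[-h,h]^d)\}.$$

Integrate in $x$, sum over $k$ and divide by $nh^d$. For the last assertion, note that $\lambda(S+[-h,h]^d)\to\lambda(S)$. □

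**PROOF OF THEOREM 3(iii).** Put $\ell=\lambda\{f>0\}$ and $\beta=\liminf_{h\to0}B(h)/h^2$, and let $Z$ have density $K$. For every $\xi$,

$$B(h)\ge|\hat f(\xi)|\,|1-\hat K(h\xi)|,\qquad \liminf_{h\to0}\frac{1-\operatorname{Re}\hat K(h\xi)}{h^2}\ge2\pi^2E(\xi\cdot Z)^2,$$

the second by Fatou's lemma. Since $\hat f\ne0$ near 0, we get $\beta>0$. We also get $\beta=\infty$ unless $E|Z|^2<\infty$ and $E(Z)=0$.

Suppose that $\limsup n^{2/(d+2)}E(J_n)<A<\infty$, and let $0<b<\beta$. Then $h\to0$, and (3) gives $bh_n^2\le An^{-2/(d+2)}$ for large $n$. Apply part (i) with $\bar h_N=(A/b)^{1/2}N^{-1/(d+2)}$, use $V_n\le2E(J_n)$, and let $b\uparrow\beta$. This yields

$$2A^{1+d/2}\ge\kappa\,\ell\,\beta^{d/2}. \tag{9}$$

Hence $\ell$ and $\beta$ are finite, and $Z$ has mean zero and a finite nonsingular covariance matrix. A linear change of variables applied to $Z$ and to all the $X_i$ leaves $J_n$ unchanged. We may therefore suppose from the start that this matrix is the identity. By Lemma 1, $\kappa$ then depends only on $d$.

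Define $\tau$ by $(2\pi\tau)^{d/2}=2\ell$, and let $m=\lfloor\tau/h^2\rfloor$. As $h\to0$, the $m$-fold convolution $K_h^{*m}$ converges weakly to a normal law whose density is at most $1/(2\ell)$. The function $z\mapsto\int_{\{f>0\}}f(x-z)\,dx$ is bounded and continuous, so

$$\lim_{h\to0}\int_{\{f>0\}}K_h^{*m}*f\le\tfrac12 .$$

Consequently $mB(h)\ge\|K_h^{*m}*f-f\|\ge1-o(1)$, and $\beta\ge1/\tau$. Now (9) gives $A^{1+d/2}\ge\kappa(2\pi)^{d/2}/4$, which proves the lower bound.

Under the final assumptions of (iii), Taylor's formula gives $B(h)=O(h^2)$. Take $h=n^{-1/(d+2)}$ and combine part (ii) with (3). □

**REMARK 1.** The sequence of Lemma 5 depends on $f$ and on the bandwidths, and we do not claim that it is stationary. Its role is to show that the orders in Theorem 3(i) and (iii) cannot be improved. We have not determined the best constants.

## 4. Kernels that tile

Theorems 1(ii) and 2 become explicit once $T(K)$ is known. For compactly supported functions on the line, Leptin and Müller (1991) and Kolountzakis and Lagarias (1996) proved that tiling sets of bounded density are finite unions of periodic sets. The next result also covers unbounded supports and higher dimensions. The canonical product argument in its first part is modeled on Olevskii and Ulanovskii (2020).

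**THEOREM 4.** (i) *If $d=1$, every positive element of $T(K)$ is a finite sum of positive zeros of $\hat K$, repetitions allowed.*

(ii) *Let $d\ge2$. If $\hat K$ has no zeros, or if $K$ is radial with compact support, then $K$ does not tile.*

(iii) *For each $d\ge2$ there is a density $K$ with $K(x)\le Ce^{-\varepsilon|x|}$ for some $C,\varepsilon>0$, such that $T(K)\supset[2,\infty)$.*

**REMARK 2.** The normal kernel does not tile. Neither does the Epanechnikov kernel: for $d=1$, a nonzero sum of its translates is strictly concave on some interval. For these kernels (1) is necessary even for arrays.

The uniform kernel on $[-\frac12,\frac12]$ and the kernel $(1-|x|)_+$ have $T(K)=\{0,1,2,\dots\}$. The kernel $(\sin\pi x/\pi x)^2$ has $T(K)=\{0\}\cup[1,\infty)$. In these examples lattices realize all the positive levels that (i) permits.

If $d=1$ and $K$ has exponential tails, then $\hat K$ is analytic, so $T(K)$ is discrete. Arrays with bounded $nh$ can then be consistent only for densities with a discrete set of values. By (iii), this restriction fails for $d\ge2$. With that kernel, any $f$ bounded away from zero on $\{f>0\}$ has a consistent array with $nh^d$ constant.

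**PROOF OF THEOREM 4.** Let $K$ tile at level $t>0$ with $\Lambda$, and put $\nu=\sum_{z\in\Lambda}\delta_z-t\lambda$. Let $\phi$ be continuous and $O((1+|x|)^{-d-1})$, with $\hat\phi$ supported in a compact set on which $\hat K\ne0$. By Wiener's division lemma, $\phi=w*K$ for some $w\in L_1$. Hence

$$\phi*\nu=0. \tag{10}$$

This holds everywhere, since $\phi*\nu$ is continuous by Lemma 3. In particular, the spectrum of $\nu$, meaning the support of its Fourier transform, lies in the zero set of $\hat K$.

(i) Let $\Sigma$ consist of 0 and all finite sums of positive zeros of $\hat K$. It is closed, because the zeros form a closed set that avoids a neighborhood of 0. Choose $r>0$ with $\hat K\ne0$ on $[-r,r]$. Choose a smooth $\theta$ that equals 0 on $(-\infty,r/2]$ and 1 on $[r,\infty)$. For $\operatorname{Im}z>0$, define

$$b(z)=-\int\Big\{\int_0^\infty\frac{\theta(\xi)}{\xi}e^{2\pi i\xi(z-u)}\,d\xi\Big\}\nu(du).$$

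The inner integral is a Schwartz function of $u$. So $b$ is analytic and bounded on each line $\operatorname{Im}z=y>0$, and $b$ and $b'$ tend to 0 uniformly as $y\to\infty$. The spectrum of $b(\cdot+i)$ consists of positive zeros of $\hat K$.

Differentiate twice. By (10), $\theta$ may then be replaced by 1, which gives

$$b''(z)=-\int(z-u)^{-2}\nu(du)=-\sum_{v\in\Lambda}(z-v)^{-2}.$$

Let $P$ be the Weierstrass product of genus one with zeros $\Lambda$. It is real on the real axis, and $(\log P)''=b''$. Thus $P(z)=\exp\{\alpha z+\gamma+b(z)\}$ in the upper half-plane, for some constants $\alpha,\gamma$. By the last assertion of Lemma 3,

$$\operatorname{Im}\alpha=\lim_{y\to\infty}\operatorname{Im}\frac{P'(iy)}{P(iy)}=-\lim_{y\to\infty}\sum_{v\in\Lambda}\frac y{v^2+y^2}=-\pi t.$$

The entire function $F(z)=e^{-\alpha z-\gamma}P(z)$ equals $e^{b(z)}$ in the upper half-plane. Expanding the exponential shows that the spectrum of $F(\cdot+i)$ lies in $\Sigma$. In the lower half-plane, reflection gives

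$$F(z)e^{-2\pi itz}=\exp\{\bar\gamma-\gamma+\overline{b(\bar z)}\}.$$

Since $F$ has finite order, it is bounded in every horizontal strip, by the Phragmén–Lindelöf principle. By Cauchy's theorem, the averages of $F(z)e^{-2\pi itz}$ over $|\operatorname{Re}z|\le L$ on two horizontal lines differ by $O(1/L)$. Letting one line descend, we find that the mean value on $\operatorname{Im}z=1$ is $e^{\bar\gamma-\gamma}\ne0$. So $t$ lies in the spectrum of $F(\cdot+i)$, and $t\in\Sigma$.

(ii) In both cases there are $\varepsilon>0$ and $r_j\to\infty$ such that $\hat K\ne0$ on the shells $r_j\le|\xi|\le r_j+\varepsilon$. In the radial case this holds because the profile of $\hat K$ is entire of exponential type, and so has $O(r)$ zeros in $[0,r]$.

Let $\Omega(|x|)$ be the Fourier transform of the uniform law on the unit sphere. Let $q$ be a smooth density supported in $(0,\varepsilon)$, and put

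$$\phi_j(x)=\int q(r-r_j)\,\Omega(r|x|)\,dr .$$

Then (10) applies to $\phi_j$, and $\int\phi_j=0$. Thus $\sum_{z\in\Lambda}\phi_j(z_0-z)=0$ for each $z_0\in\Lambda$.

The standard Bessel asymptotics give $\Omega(u)=\operatorname{Re}\{e^{2\pi iu}A(u)\}$ for $u\ge1$, with $A^{(k)}(u)=O(u^{-(d-1)/2-k})$. Integrating by parts $d+1$ times gives $|\phi_j(x)|\le C(1+|x|)^{-d-1}$, uniformly in $j$. Also $\phi_j(0)=1$, and $\phi_j(x)\to0$ for $x\ne0$ because $d\ge2$. By Lemma 3 and dominated convergence, the sum tends to the multiplicity of $z_0$. This is a contradiction.

(iii) It suffices to treat $d=2$, since we can multiply by the uniform density on the unit cube in the other variables. Let $\Gamma_\theta$ be the lattice generated by $(1,0)$ and $(\cos\theta,\,3+\sin\theta)$. As $\theta$ varies, its point with coefficients $k=(k_1,k_2)\ne0$ stays on the circle with center $c_k=(k_1,3k_2)$ and radius $|k_2|$. On that circle the polynomial

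$$A_k(\xi)=\frac{2c_k\cdot\xi-\xi\cdot\xi}{k_1^2+8k_2^2}$$

equals 1. For complex $\xi$ we have $|A_k(\xi)|\le C(|\xi|/|k|+|\xi|^2/|k|^2)$. Therefore

$$F(\xi)=\prod_{k\in Z^2,\ k\ne0}\{1-A_k(\xi)^3\}$$

is entire. Splitting the product at $|k|=|\xi|$ gives $|F(\xi)|\le\exp(C'|\xi|^2)$. Moreover $F$ is even and real on $R^2$, $F(0)=1$, and $F$ vanishes at the nonzero points of every $\Gamma_\theta$.

Define $K_0$ by $\hat K_0(\xi)=F(\xi)e^{-M\xi\cdot\xi}$, with $M>C'$. Then $K_0$ is real with integral 1, and a shift of contour shows that it has Gaussian decay. Let $G$ be the density proportional to $e^{-\varepsilon|x|}$, and put $K=K_0*G$. For small $\varepsilon$,

$$|K(x)/G(x)-1|\le\int|K_0(y)|(e^{\varepsilon|y|}-1)\,dy\le\tfrac12 .$$

So $K$ is a density with exponential tails. By Poisson summation, it tiles with the lattice dual to $\Gamma_\theta$, at level $3+\sin\theta$. Hence $T(K)$ contains $[2,4]$. Being closed under addition, it contains $[2,\infty)$. □

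**REMARK 3.** We do not know whether a compactly supported kernel in dimension $d\ge2$ can tile at a whole interval of levels.
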